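# Finding Everything within Random Binary Networks at the Optimal Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Sreenivasan et al. (2021) showed that a random network with $\pm1$ weights can be pruned to approximate, within error $\varepsilon$, any norm-bounded ReLU network of width $d$ and depth $l$. Their overparameterization is polylogarithmic, but the output must be multiplied by the exponentially small gain $(\varepsilon/d^2l)^l$. They also observed that some gain is unavoidable. We determine how much. The largest gain that works is exactly $2\varepsilon$, independently of $d$ and $l$, and it works at the same order of depth and at smaller width. For larger gains, we give a formula for the best error that integer-weight networks of any size can reach on each individual target, and show that polylogarithmic overparameterization comes arbitrarily close to it. In particular, a purely binary network with no gain approximates every target outside a set of inputs whose relative volume is exponentially small in the dimension.

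## 1 Introduction

Pruning began as a way to compress trained networks. The Lottery Ticket Hypothesis (LTH) of Frankle and Carbin (2019) moved it to the start of training, and the experiments of Zhou et al. (2019) and Ramanujan et al. (2020) suggested that it can replace training altogether. The claim that a random network already contains accurate subnetworks is known as the Strong LTH.

Malach et al. (2020) proved this claim for continuous random weights with polynomial overparameterization. Pensia et al. (2020) and Orseau et al. (2020) made the dependence on the error logarithmic, and Burkholz (2022) reduced the extra depth to one layer. Kumar and Natale (2026) obtained logarithmic bounds for weights drawn from a fine grid.

For binary weights, Diffenderfer and Kailkhura (2021) gave a polynomial bound that uses a small scale factor for every target layer. Sreenivasan et al. (2021) obtained a polylogarithmic bound with all weights equal to $\pm1$, apart from one scalar $\gamma$ in the last layer. We call this scalar the *gain*. They round the target's weights, clear the denominators, and divide by the product of all the denominators at the end. This gives $\gamma=(\varepsilon/d^2l)^l$ and hidden activations that grow exponentially with $l$.

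A $\pm1$ network cannot compute $x\mapsto x/2$, so it seems unable to undo this growth along the way. On the other hand, the only known obstruction to a large gain comes from a target with a single weight. This leaves a wide gap:

> *How small must the gain of a pruned binary network be, and what can still be approximated when it is larger?*

Other work on low-precision networks avoids the question. The binary and ternary approximations of Beknazaryan (2022) carry a scale factor exponentially small in the depth. The network simulations of Vardi et al. (2022) and Ou et al. (2024) use fractional weights. Results on exact representation by integer networks (Zhang et al., 2018), including the recent polynomial-size constructions in arXiv:2612.21167, concern functions whose slopes are already integers.

**Our Contributions:** We answer both parts of the question. First, the exponential dependence on depth can be removed, and so can all dependence on the size of the target.

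**Theorem 1 (informal).** *A random binary network of depth $L=O(l\log(dl/\varepsilon))$, width $O(d\log(dL/\delta))$ and gain $2\varepsilon$ can, with probability $1-\delta$, be pruned to approximate every target within $\varepsilon$. With any larger gain this fails, whatever the depth and width.*

Table 1 compares this with earlier bounds.

| Reference | Width | Depth $L$ | Gain (product of all scale factors) |
|---|---|---|---|
| Diffenderfer and Kailkhura (2021) | $O(ld^{3/2}/\varepsilon+ld\log(ld/\delta))$ | $2l$ | $\varepsilon^{\Omega(l)}$ |
| Sreenivasan et al. (2021) | $O(d\log^2(dl/\varepsilon\delta))$ | $O(l\log(dl/\varepsilon))$ | $(\varepsilon/d^2l)^l$ |
| **Theorem 1(i)** | $O(d\log(dL/\delta))$ | $O(l\log(dl/\varepsilon))$ | $2\varepsilon$ |
| **Theorem 1(ii)** | any | any | must be at most $2\varepsilon$ |

*Table 1: Random binary networks that contain an $\varepsilon$-approximation of every target of width $d$ and depth $l$.*

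Above the threshold, the answer depends on the target. An integer network with gain $\gamma$ maps integer vectors into $\gamma\mathbb Z$, so its error on a target $f$ is at least
$$E_\gamma(f):=\sup_{z\in\mathbb Z^{d_0}\setminus\{0\}}\frac{\operatorname{dist}(f(z),\gamma\mathbb Z)}{\|z\|}.$$
We show that this is the only obstruction, even for small networks.

**Theorem 2 (informal).** *For every gain $\gamma\le1$, a polylogarithmically overparameterized random binary network can be pruned to approximate each target $f$ within $E_\gamma(f)+\varepsilon$. The error exceeds $\varepsilon$ only in thin tubes around finitely many rational directions.*

Without size bounds, the principle that integrality at special points is the only obstruction is familiar from integer polynomials (Ferguson, 1980) and from the Stone–Weierstrass theorem for lattice-ordered groups (Abbadini et al., 2025). What Theorem 2 adds is the size. There can be exponentially many relevant directions $z$, and the network handles all of them by running a continuous form of Euclid's algorithm on its input.

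The lottery ticket constructions cited above approximate the target weight by weight. Could a more careful choice of the rounded weights give Theorem 1? An elementary example shows that it cannot.

**Proposition 1 (informal).** *For some targets, every pruned binary network that computes the target with its weights changed by at most $\rho$ has gain at most $(3\rho)^l$.*

We therefore also round the activations, inside the network and using only $\pm1$ weights.

## 2 Preliminaries and Problem Setup

Let $\sigma(s)=\max\{s,0\}$. Fix widths $d_0,\dots,d_l$ with $d_l=1$, and put $d=\max_i d_i$. As in Sreenivasan et al. (2021), the class $\mathcal F$ of targets consists of the functions
$$f(x)=\sigma(W_l\,\sigma(W_{l-1}\cdots\sigma(W_1x))),\qquad W_i\in\mathbb R^{d_i\times d_{i-1}},\quad\|W_i\|\le1.$$
Here $\|\cdot\|$ is the Euclidean or spectral norm. Every target is nonnegative, $1$-Lipschitz and positively homogeneous.

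A *random binary network* of depth $L$, width $D$ and gain $\gamma>0$ has matrices $B_1,\dots,B_L$ of independent uniform signs. It has $d_0$ inputs, $D$ neurons in each hidden layer, and one output. A *ticket* is a function
$$\tilde g(x)=\gamma\,\sigma\big((M_L\odot B_L)\,\sigma(\cdots\sigma((M_1\odot B_1)x))\big),$$
where the $M_i$ are $0/1$ masks and $\odot$ is the entrywise product. Its error is
$$\operatorname{err}(f,\tilde g)=\max_{\|x\|\le1}|f(x)-\tilde g(x)|.$$
An *integer network* with gain $\gamma$ has the same form, with arbitrary integer matrices of arbitrary number and size.

By homogeneity, giving layer $i$ the weights $\pm a_i$ is equivalent to using the gain $\prod_i a_i$. Our results therefore cover layerwise scaling too.

We write $\log$ for the base-2 logarithm, $e_i$ for the standard basis vectors, and $\operatorname{clip}(s;a,b)=\min\{\max\{s,a\},b\}$. All implied constants are absolute.

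## 3 Strong Lottery Tickets by Rounding Activations

### 3.1 Main Result

The first theorem describes the range of gains for which the Strong LTH holds.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$.*

*(i) Let $L\ge L_0:=\lceil Cl\log(dl/\varepsilon)\rceil$ and $D\ge Cd\log(dL/\delta)$, and put*
$$\Lambda=\big\lfloor D/2-\sqrt{D\ln(2DL/\delta)}\big\rfloor .$$
*With probability at least $1-\delta$ over the signs, for every gain*
$$2\varepsilon\,\Lambda^{-(L-L_0)}\le\gamma\le2\varepsilon$$
*and every $f\in\mathcal F$, there is a ticket with $\operatorname{err}(f,\tilde g)\le\varepsilon$. For $\gamma=2\varepsilon$, its hidden activations on the unit ball are at most $(dl/\varepsilon)^C$.*

*(ii) If $\gamma>2\varepsilon$, some $f\in\mathcal F$ satisfies $\operatorname{err}(f,g)>\varepsilon$ for every integer network $g$ with gain $\gamma$.*

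*(iii) For any $L$, $D$ and $\gamma$, the probability that some ticket approximates $f(x)=\sigma(x_1)$ within $\varepsilon$ is at most $\gamma(D/2)^{L-1}$.*

**Remark 1.** The upper end of the range is exact. Since $\Lambda\ge D/3$, parts (i) and (iii) also locate the lower end at $\log(1/\gamma)=(1+o(1))L\log D$ when $\delta$ is fixed and $L/L_0\to\infty$. For $L\ge3L_0$, the range contains the gain of the initialization $\pm\sqrt{2/\text{fan-in}}$ used by Ramanujan et al. (2020).

**Remark 2.** If the input coordinates are multiples of $2^{-b}$, so are all hidden activations. At gain $2\varepsilon$ they can be stored exactly in $b+O(\log(dl/\varepsilon))$ bits. Sreenivasan et al. suggest adding scaling neurons to prevent overflow, and this shows that none are needed.

**Remark 3.** The absence of $d$ from the threshold requires nonlinearity even for one neuron. Take $f(x)=\sigma(\frac\gamma2\sum_ix_i)$ with $\gamma\sqrt{d_0}\le2$. A ticket that is linear on the positive orthant misses every coefficient by at least $\gamma/2$. At least half of these errors have the same sign, so its error is at least $\gamma\sqrt{d_0/8}$.

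### 3.2 Proof of Theorem 1

Section 3.2.1 builds a gadget that divides by a power of two and rounds to a multiple of a unit $u$, which is itself an input. Section 3.2.2 applies it after every target layer, with $u=\|x\|_\infty$. Section 3.2.3 places the construction in a random network and proves the two lower bounds.

We describe the constructions as programs. A *program* acts on a vector $r$ of real registers, which initially holds the input. One step replaces $r$ by a new vector, each coordinate of which is $\langle a,r\rangle$ or $\sigma(\langle a,r\rangle)$ for a vector $a$ with entries in $\{-1,0,1\}$. The *width* is the largest number of registers and the *length* is the number of steps. Programs can be composed or run side by side, and they compute positively homogeneous functions.

**Fact 1.** *(a) Sums, differences, absolute values, maxima, minima and clips of $O(1)$ registers take width and length $O(1)$. The maximum or minimum of $n$ registers takes width $O(n)$ and length $O(\log 2n)$. The registers stay within a constant multiple of the largest absolute input.*

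*(b) Let $A$ be an integer matrix with at most $n$ rows and columns, and entries of absolute value at most $H$, where $H\ge2$. Then $h\mapsto Ah$ takes width $O(n)$ and length $O(\log H)$, with registers of size $O(nH\|h\|_\infty)$.*

*Proof.* For (a), use $\max\{a,b\}=a+\sigma(b-a)$ and a binary tree. For (b), write $A=\sum_{j=0}^{\lfloor\log H\rfloor}2^jA^{(j)}$ with ternary matrices $A^{(j)}$. Starting from $v=0$, apply $v\leftarrow2v+A^{(j)}h$ in decreasing order of $j$. A register is doubled by copying it and adding the copies, as in the diamond gadget of Sreenivasan et al. ∎

#### 3.2.1 Binary weights are sufficient for division

A program that holds $t$ cannot form $t/Q$. It can, however, combine two guesses for $t/Q$ into one that is at least as good as both.

**Lemma 1.** *Let $Q\ge2$ be a power of two. Given $t,y,y'$, put $a=\min\{y,y'\}$, $b=\max\{y,y'\}$ and*
$$\operatorname{Sel}_Q(t;y,y')=\operatorname{clip}\big(a+2t-Q(a+b);\,a,b\big).$$
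*This takes width $O(1)$ and length $O(\log Q)$. With $\tau=t/Q$,*
$$|\operatorname{Sel}_Q(t;y,y')-\tau|\le\min\{|y-\tau|,\,|y'-\tau|\}.$$

*Proof.* The size follows from Fact 1. Put $\Delta=2\tau-a-b$, so that the quantity being clipped is $a+Q\Delta$. If $\Delta\le0$, the output is $a$, which is a nearest guess. If $\Delta>0$, then $b$ is a nearest guess. The output then either equals $b$ or lies in $[a+\Delta,b]=[2\tau-b,b]$, an interval centered at $\tau$. ∎

Thus a gadget may fail on some inputs, provided that another gadget succeeds there. The next gadget computes a floor away from its jumps. It uses bit extraction (Bartlett et al., 1998) through the tent map (Telgarsky, 2016), arranged so that no fractional weight or bias appears.

**Lemma 2.** *Let $N\ge1$ and $Q\ge4$ be powers of two. There is a program of width $O(1)$ and length $O(\log NQ)$ that maps $t,u\ge0$ to $\operatorname{Floor}(t,u)\in[0,(2N-1)u]$, using registers of size $O(t+NQu)$. If $u>0$ and $\theta=t/(Qu)$ satisfies $\theta\le2N$ and $\operatorname{dist}(\theta,\mathbb Z)\ge1/4$, then $\operatorname{Floor}(t,u)=u\lfloor\theta\rfloor$.*

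*Proof.* Write $2N=2^m$ and compute $H=2^mQu$. Start from $t_0=\min\{t,H\}$ and $b_0=y_0=0$. For $j=1,\dots,m$, compute
$$\begin{aligned}c_j&=\operatorname{clip}(2t_{j-1}-H;\,0,u),& t_j&=H-|2t_{j-1}-H|,\\ b_j&=|b_{j-1}-c_j|,& y_j&=2y_{j-1}+b_j.\end{aligned}$$
Output $y_m$. We always have $t_j\in[0,H]$, $b_j\in[0,u]$ and $y_j\in[0,(2^j-1)u]$, which gives the stated bounds.

Now assume the conditions on $\theta$. Let $\xi=\theta/2^m\in(0,1)$ have binary digits $\beta_1,\beta_2,\dots$, and put $\beta_0=0$. Let $\xi_j$ be the fractional part of $2^j\xi$. For $j\le m$ we have $\operatorname{dist}(2^j\xi,\mathbb Z)\ge2^{j-m}\operatorname{dist}(\theta,\mathbb Z)$, and hence
$$H\min\{\xi_j,1-\xi_j\}\ge Qu/4\ge u.\tag{1}$$

We claim that $b_j=\beta_ju$, and that $t_j$ equals $H\xi_j$ if $\beta_j=0$ and $H(1-\xi_j)$ if $\beta_j=1$. This holds for $j=0$. If it holds for $j-1$, then $2\xi_{j-1}=\beta_j+\xi_j$ gives
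$$2t_{j-1}-H=(-1)^{\beta_{j-1}}H(\beta_j+\xi_j-1).$$
Taking absolute values proves the claim for $t_j$. By (1), the right side is at least $u$ when $\beta_j\ne\beta_{j-1}$ and at most $-u$ otherwise. So $c_j$ equals $u$ or $0$ respectively, and $b_j=\beta_ju$.

It follows that $y_m=u\sum_{j\le m}2^{m-j}\beta_j=u\lfloor\theta\rfloor$. ∎

We cover the jumps with a shifted copy, a device familiar from Lu et al. (2021). Lemma 1 lets us combine the copies with no loss in the error.

**Lemma 3.** *For $N,Q$ as in Lemma 2, there is a program of width $O(1)$ and length $O(\log NQ)$ that maps $t,u\ge0$ to $\operatorname{Round}_{N,Q}(t,u)\in[0,2Nu]$, using registers of size $O(t+NQu)$. Whenever $t/Q\le Nu$,*
$$|\operatorname{Round}_{N,Q}(t,u)-t/Q|\le\operatorname{dist}(t/Q,\,u\mathbb Z)\le u/2.$$

*Proof.* Apply Lemma 1 twice to combine the three guesses
$$\operatorname{Floor}(t,u),\qquad\operatorname{Floor}(t,u)+u,\qquad\operatorname{Floor}(t+(Q/2)u,\,u).$$
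All three lie in $[0,2Nu]$, which gives the bounds on the output and the registers. If $u=0$, the hypothesis forces $t=0$ and the output is $0$.

Otherwise let $\theta=t/(Qu)\le N$. If $\operatorname{dist}(\theta,\mathbb Z)\ge1/4$, the first two guesses are the two neighbors of $t/Q$ in $u\mathbb Z$. If not, Lemma 2 applies to $\theta+1/2$, and the third guess is the nearest point of $u\mathbb Z$. ∎

#### 3.2.2 A gain of $2\varepsilon$ is sufficient

We first simulate the target at a scale that does not grow from layer to layer.

**Lemma 4.** *Let $f\in\mathcal F$ and $\gamma\in(0,1]$. Let $Q\ge\max\{5dl,1/\gamma\}$ be a power of two, and put $\alpha=5dl/Q$. There is a program of width $O(d)$ and length $O(l\log Q)$, with registers of size $Q^{O(1)}\|x\|$, whose output $t(x)\ge0$ satisfies*
$$|\gamma\,t(x)/Q^2-f(x)|\le\alpha\|x\|\qquad\text{for all }x.$$

*Proof.* Obtain $A_i$ by rounding each entry of $(Q-d)W_i$ to a nearest integer. The rounding error has spectral norm at most $d/2$, so
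$$\|A_i\|\le Q,\qquad\|A_i-QW_i\|\le2d.$$
The program computes $u=\|x\|_\infty$ and $h_0=Qx$. It then computes, coordinatewise,
$$h_i=\operatorname{Round}_{Q^2,Q}\big(\sigma(A_ih_{i-1}),\,u\big),\qquad i=1,\dots,l.$$

Let $f_i$ be the output of the $i$-th target layer, with $f_0=x$. Then $\|f_i\|\le\|x\|$. We claim that
$$\|h_i-Qf_i\|\le3di\,\|x\|,\tag{2}$$
which also implies $\|h_i\|\le2Q\|x\|$.

The claim holds for $i=0$. Assume it for $i-1$. Each coordinate of $\sigma(A_ih_{i-1})/Q$ is at most $2Q\|x\|\le2Q\sqrt d\,u\le Q^2u$, so Lemma 3 applies. As $\sigma$ is $1$-Lipschitz,
$$\begin{aligned}\|h_i-Qf_i\|&\le\tfrac12\sqrt d\,u+\|Q^{-1}A_i(h_{i-1}-Qf_{i-1})\|+\|(A_i-QW_i)f_{i-1}\|\\&\le\big(d+3d(i-1)+2d\big)\|x\|.\end{aligned}$$
This proves (2).

Output $t=\lceil Q/\gamma\rceil h_l$. Since $0\le\gamma\lceil Q/\gamma\rceil/Q-1\le1/Q$,
$$|\gamma t/Q^2-f(x)|\le h_l/Q^2+|h_l/Q-f(x)|\le(2+3dl)\|x\|/Q\le\alpha\|x\|.$$
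The size and register bounds follow from Fact 1 and Lemma 3. ∎

One more rounding brings the output to the scale $1/\gamma$, with error at most $\gamma\|x\|_\infty/2+\alpha\|x\|$. For small $\alpha$, this exceeds $\gamma\|x\|/2$ only near the coordinate axes. A correction there gives the exact constant.

**Lemma 5.** *Let $f\in\mathcal F$ and $\gamma\in(0,1]$. There is a program of width $O(d)$ and length $O(l\log(2dl/\gamma))$, with registers of size $(2dl/\gamma)^{O(1)}\|x\|$, whose output satisfies*
$$|\gamma\,y(x)-f(x)|\le\gamma\|x\|/2\qquad\text{for all }x.$$

*Proof.* Put $\phi=f/\gamma$, $P=\lceil1/\gamma\rceil$ and $\kappa=1/(16dP^2)$. The function $\phi$ is $P$-Lipschitz. We need an output in the interval
$$I=\big[\phi(x)-\|x\|/2,\ \phi(x)+\|x\|/2\big].$$

Apply Lemma 4 with the least power of two $Q$ for which $\alpha\le\gamma\kappa/8$. Then $t/Q^2\le2\|x\|/\gamma\le Q\|x\|_\infty$. By Lemma 3, the value $y_0=\operatorname{Round}_{Q,Q^2}(t,\|x\|_\infty)$ satisfies
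$$|y_0-\phi(x)|\le\|x\|_\infty/2+\kappa\|x\|/8.\tag{3}$$

For each of the $2d_0$ vectors $v=\pm e_i$, let $n_v$ be an integer nearest to $\phi(v)$. Choose $\chi_v\in\{\pm1\}$ with $\chi_v(\phi(v)-n_v)\in[0,1/2]$. The program computes
$$s_v=\sigma(\langle v,x\rangle),\qquad r_v=\|x\|_1-s_v,\qquad p_v=n_vs_v+\chi_vPr_v,\qquad w_v=\sigma(4Pr_v-s_v).$$
Since $r_v=\|x-s_vv\|_1$, we have $|\phi(x)-s_v\phi(v)|\le Pr_v$. Therefore
$$\chi_v(\phi(x)-p_v)=s_v\chi_v(\phi(v)-n_v)+\chi_v(\phi(x)-s_v\phi(v))-Pr_v\in[-2Pr_v,\ s_v/2].$$
Using $2Pr_v\le s_v/2+w_v$ and $s_v\le\|x\|$, we obtain
$$|p_v-\phi(x)|\le\|x\|/2+w_v.\tag{4}$$

The output is
$$y=\min\{\max\{y_0,a\},\,b\},\qquad a=\max_v(p_v-w_v),\quad b=\min_v(p_v+w_v).$$
By (4), $a\le\max I$ and $b\ge\min I$. There are two cases.

*Some $w_v$ is zero.* Then $p_v\in I$ and $b\le p_v\le a$. Hence $y=b$, and $b\in I$.

*Every $w_v$ is positive.* Take $v$ with $s_v=\|x\|_\infty$. Then $r_v>s_v/(4P)$, so
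$$\|x\|^2\ge s_v^2+r_v^2/d\ge(1+\kappa)s_v^2.$$
As $(1+\kappa)^{-1/2}\le1-\kappa/4$ for $\kappa\in[0,1]$, inequality (3) gives $y_0\in I$. Taking the maximum with $a$ and then the minimum with $b$ keeps the value in $I$.

By Fact 1, the correction takes width $O(d)$ and length $O(\log(2d/\gamma))$, and it respects the register bound. ∎

#### 3.2.3 Putting everything together

The next lemma places programs inside a random network by the usual method of replicating neurons. Its proof is in Appendix A.1.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Let $n\ge d_0$, $L\ge2$ and $D\ge C_0n\log(2nL/\delta)$, and define $\Lambda$ as in Theorem 1. Then $\Lambda\ge D/3\ge2$, and the following holds with probability at least $1-\delta$. For every program of width at most $n$ and length $T\in[1,L-1]$ with a single output $y$, all integers $m_1,\dots,m_{L-T-1}\in[1,\Lambda]$, and every gain $\gamma$, some ticket computes*
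$$\gamma\,m_1\cdots m_{L-T-1}\,\sigma(y(x)).$$
*If every $m_j$ is $1$, no hidden activation exceeds the largest absolute value of a register.*

*Proof of Theorem 1(i).* Put $X=2\varepsilon/\gamma\in[1,\Lambda^{L-L_0}]$. Let $j=\lfloor\log_\Lambda X\rfloor$ and $\Pi=\lfloor X/\Lambda^j\rfloor\Lambda^j$. Then $\Pi$ is a product of at most $L-L_0$ integers in $[1,\Lambda]$, and $X/2<\Pi\le X$. Thus $\gamma'=\gamma\Pi$ lies in $(\varepsilon,2\varepsilon]$.

Apply Lemma 5 to $f$ and $\gamma'$. The program has width $O(d)$, and its length is at most $L_0-1$ if $C$ is large enough. On the event of Lemma 6, which depends on neither $f$ nor $\gamma$, some ticket computes $\gamma'\sigma(y)$. Since $f\ge0$, applying $\sigma$ does not increase the error, so the error is at most $\gamma'/2\le\varepsilon$. If $\gamma=2\varepsilon$, then $\Pi=1$ and the activation bound follows from Lemma 5. ∎

Part (ii) is a quantitative form of the single-weight example of Sreenivasan et al.

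**Fact 2.** *Let $g$ be an integer network with gain $\gamma$. For $u>0$ and $z\in\mathbb Z^{d_0}$,*
$$|f(uz)-g(uz)|\ge\operatorname{dist}(f(uz),\,\gamma u\mathbb Z).$$
*In particular, $\operatorname{err}(f,g)\ge E_\gamma(f)$.*

*Proof.* Integer matrices and $\sigma$ preserve the property that all coordinates lie in $u\mathbb Z$. For the second claim, take $u=1/\|z\|$. ∎

*Proof of Theorem 1(ii).* Let $f(x)=\sigma(wx_1)$ with $w=\min\{\gamma/2,1\}$. Then $E_\gamma(f)\ge\operatorname{dist}(w,\gamma\mathbb Z)=w>\varepsilon$. ∎

*Proof of Theorem 1(iii).* Call a path from the first input *positive* if all its weights are $+1$. By induction on the layers, on input $e_1$ each neuron of any ticket has value, before the gain, at most the number of positive paths that reach it. The number $Z$ of positive paths to the output has mean $D^{L-1}2^{-L}$. A ticket with error at most $1/2$ requires $\gamma Z\ge1/2$. Markov's inequality bounds the probability of this by $\gamma(D/2)^{L-1}$. ∎

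### 3.3 Binary weights with a larger gain

Fact 2 limits what any integer network can do near a rational direction. A single small ticket essentially meets all these limits at once.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\eta\le\varepsilon\le\gamma\le1$ with $\eta\le1/2$, and let $\delta\in(0,1)$. Consider a random binary network with gain $\gamma$ and*
$$L\ge C\big(l+\log(\gamma/\varepsilon)\big)\log(dl/\eta),\qquad D\ge Cd\log(dL/\delta).$$
*With probability at least $1-\delta$, every $f\in\mathcal F$ has a ticket with*
$$E_\gamma(f)\le\operatorname{err}(f,\tilde g)\le\max\{\varepsilon,\ E_\gamma(f)+\eta\}.$$
*Moreover, suppose that $\|x\|\le1$ and $|f(x)-\tilde g(x)|>\varepsilon$. Then there are $u>0$ and a nonzero $z\in\mathbb Z^{d_0}$ such that*
$$\|z\|_\infty\le2\gamma/\varepsilon,\qquad\|x-uz\|\le\eta,\qquad|f(x)-\tilde g(x)|\le\operatorname{dist}(f(uz),\gamma u\mathbb Z)+\eta.$$

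To improve on Lemma 5 we need a rounding unit smaller than $\|x\|_\infty$. As in Euclid's algorithm, we replace a unit $u$ by the largest remainder of a coordinate of $x$ modulo $u$. Either this produces a fine unit, or it reveals that $x$ is almost a multiple of a short integer vector.

**Lemma 7.** *For $N\ge2$, there is a program of width $O(d)$ and length $O(\log dN)$ that maps $x\in\mathbb R^{d_0}$ and $u\ge0$ to $\operatorname{Rem}_N(x,u)\in[0,u/2]$. If $\|x\|_\infty\le Nu$, then*
$$\operatorname{Rem}_N(x,u)=\min_{z\in\mathbb Z^{d_0}}\|x-uz\|_\infty.$$

*Proof.* Let $F_1=1$, $F_2=2$ and $F_{j+1}=F_j+F_{j-1}$. Let $m=O(\log N)$ be the least index with $F_m\ge N$. With two registers, the program reaches $(F_mu,F_{m-1}u)$ by additions. It then produces the multiples $F_ju$ in decreasing order by subtractions.

Start from $r_i=|x_i|$, and apply $r_i\leftarrow|r_i-F_ju|$ for $j=m-1,\dots,1$. Output $\max_i\sigma(\min\{r_i,u-r_i\})$, which always lies in $[0,u/2]$.

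Each update preserves $\operatorname{dist}(r_i,u\mathbb Z)$. It also maps $[0,F_{j+1}u]$ into $[0,F_ju]$, because $F_{j+1}\le2F_j$. So if $\|x\|_\infty\le Nu$, the final $r_i$ lies in $[0,u]$, and $\min\{r_i,u-r_i\}=\operatorname{dist}(x_i,u\mathbb Z)$. ∎

*Proof of Theorem 2.* The lower bound is Fact 2. Let $Q$ be the least power of two that is at least $20dl/\eta$, and let $K=\lceil\log(\gamma/\varepsilon)\rceil$. Lemma 4 gives $t(x)$ with $\alpha\le\eta/4$. Write $\tau=t/Q^2$.

Starting from $u_0=\|x\|_\infty$, compute
$$y_k=\operatorname{Round}_{Q^2,Q^2}(t,u_k)\quad(0\le k\le K),\qquad u_{k+1}=\operatorname{Rem}_{Q^2}(x,u_k)\quad(0\le k<K).$$
Combine the $y_k$ with $\operatorname{Sel}_{Q^2}$ as they are produced. The result $y\ge0$ satisfies $|y-\tau|\le\min_k|y_k-\tau|$. The program has width $O(d)$ and length $O((l+K)\log Q)$, so Lemma 6 provides the ticket $\tilde g=\gamma y$.

By homogeneity, it suffices to consider $\|x\|=1$. Then $u_0\ge d^{-1/2}\ge1/Q$, and $u_k\le2^{-k}$ for every $k$. Let $k\le K$ be the largest index with $u_k\ge1/Q$. We have $\tau\le2/\gamma\le Q\le Q^2u_k$, so Lemma 3 applies to $y_k$. Together with $|\gamma\tau-f(x)|\le\alpha$, it gives
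$$|\tilde g(x)-f(x)|\le\gamma\operatorname{dist}(\tau,u_k\mathbb Z)+\alpha\le\operatorname{dist}(f(x),\gamma u_k\mathbb Z)+2\alpha.\tag{5}$$

If $\gamma u_k\le\varepsilon$, the right side is at most $\varepsilon/2+\eta/2\le\varepsilon$.

Otherwise $u_k>\varepsilon/\gamma\ge2^{-K}\ge u_K$. Hence $k<K$ and $u_{k+1}<1/Q$. Since $\|x\|_\infty\le Q^2u_k$, Lemma 7 gives an integer vector $z$ with $\|x-u_kz\|_\infty<1/Q$. It follows that
$$\|x-u_kz\|\le\sqrt d/Q\le\alpha,\qquad z\ne0,\qquad\|z\|_\infty\le2/u_k\le2\gamma/\varepsilon.$$
As $f$ is $1$-Lipschitz, (5) yields
$$|\tilde g(x)-f(x)|\le\operatorname{dist}(f(u_kz),\gamma u_k\mathbb Z)+3\alpha.$$
This proves the pointwise statement.

Finally, the distance on the right is at most $E_\gamma(f)\|u_kz\|\le E_\gamma(f)(1+\alpha)$. Since $E_\gamma(f)\le\gamma/2\le1$, the error is at most $E_\gamma(f)+4\alpha\le E_\gamma(f)+\eta$. ∎

Taking $\gamma=1$ shows that, in dimension at least two, the gain is needed only for a very small set of inputs.

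**Corollary 1.** *Let $d_0\ge2$, $\varepsilon,\mu\in(0,1/2]$ and $\delta\in(0,1)$. For a sufficiently large absolute constant $C$, consider a random binary network with gain $1$ and*
$$L\ge C\big(l+\log(1/\varepsilon)\big)\log\frac{dl}{\varepsilon\mu},\qquad D\ge Cd\log(dL/\delta).$$
*With probability at least $1-\delta$, every $f\in\mathcal F$ has a ticket with $|f(x)-\tilde g(x)|\le\varepsilon$ on all but a $\mu^{d_0-1}$ fraction of the unit ball.*

*Proof.* Apply Theorem 2 with $\eta=\mu\varepsilon^2/50$. Every input with error above $\varepsilon$ is within $\eta$ of one of at most $(5/\varepsilon)^{d_0}$ lines through the origin.

Let $V$ be the volume of the unit ball in dimension $d_0-1$. The tube around one line meets the unit ball in volume at most $2V\eta^{d_0-1}$. The unit ball contains a double cone of volume $2V/d_0$. Using $d_0\le2^{d_0-1}$ and $d_0\le2(d_0-1)$, the exceptional fraction is at most
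$$d_0(5/\varepsilon)^{d_0}\eta^{d_0-1}\le(50\eta/\varepsilon^2)^{d_0-1}=\mu^{d_0-1}.\qquad∎$$

## 4 Conclusion

The gain in the binary Strong LTH can be raised from $(\varepsilon/d^2l)^l$ to $2\varepsilon$, and no further. For gains up to $1$, the infimal error on each target is $E_\gamma(f)$, and polylogarithmic overparameterization approaches it. What the gain provides is a finer grid of output values along rational directions.

We have not shown that our width and depth are optimal. In particular, we do not know whether the extra $\log(\gamma/\varepsilon)\log(dl/\eta)$ layers in Theorem 2 are needed. Our tickets also approximate values only, and their gradients can be large. It would be interesting to find the largest gain at which small tickets can keep a Lipschitz constant close to that of the target.

## A Appendix

### A.1 Proof of Lemma 6

Put $k=\lfloor D/n\rfloor$, and fix $n$ disjoint groups of $k$ neurons in each hidden layer. Give each of these neurons a label in $\{\pm1\}$. In group $j\le d_0$ of the first layer, the label is the neuron's weight from $x_j$. All other labels are independent auxiliary random signs. Consider two events.

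1. For every neuron in layers $2,\dots,L$ and every group in the preceding layer, all four combinations of label and connecting weight occur in that group.
2. Every neuron in layers $2,\dots,L$ has at least $\Lambda$ incoming weights equal to $+1$.

For one neuron and one group, the first condition fails with probability at most $4(3/4)^k$. There are at most $LDn\le Ln^2(k+1)$ such pairs, so the first event fails with probability at most $\delta/2$ when $C_0$ is large.

By Hoeffding's inequality, the second condition fails for one neuron with probability at most $(\delta/(2DL))^2$. So the second event also fails with probability at most $\delta/2$. For large $C_0$ we have $\ln(2DL/\delta)\le D/100$ and $D\ge15$, which gives $\Lambda\ge D/3\ge2$.

Assume both events. Let $r^{(i)}$ be the register vector after $i$ steps. For $1\le i\le T$, we prune so that a neuron with label $\chi$ in group $j$ of layer $i$ computes $\sigma(\chi r^{(i-1)}_j)$. Unused neurons lose all their incoming edges.

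In the first layer, a neuron of group $j\le d_0$ keeps only its edge from $x_j$. Suppose layer $i$ is arranged as required. By the first event and the identity $r_j=\sigma(r_j)-\sigma(-r_j)$, any neuron of layer $i+1$ can receive $r^{(i-1)}_j$, $-r^{(i-1)}_j$ or $0$ from group $j$. It can therefore compute $\sigma(\langle a,r^{(i-1)}\rangle)$ for any ternary vector $a$. Both $\sigma(r^{(i)}_j)$ and $\sigma(-r^{(i)}_j)$ have this form, the latter with $a=0$ when the register is rectified. This completes the induction.

In the same way, let every neuron of layer $T+1$ compute $\sigma(y)$. In layer $T+1+j$, let every neuron keep exactly $m_j$ edges of weight $+1$, which the second event permits. The output is $\gamma m_1\cdots m_{L-T-1}\sigma(y)$, and the activation bound is immediate. ∎

### A.2 Observation on the limits of rounding weights

**Proposition 1.** *Let $d_0=\dots=d_{l-1}=2$ and $0<\rho\le1/(4l)$. There is a target $f\in\mathcal F$, with matrices $W_i$ and with $f(e_1)\ge1/2$, that has the following property. Let $\hat f$ be obtained by changing each entry of each $W_i$ by at most $\rho$. If an integer network with gain $\gamma$ computes $\hat f$, then $\gamma\le(3\rho)^l$.*

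*Proof.* Take
$$W_i=\begin{pmatrix}1-2\rho&-2\rho\\-2\rho&2\rho\end{pmatrix}\quad(i<l),\qquad W_l=\begin{pmatrix}1-2\rho&2\rho\end{pmatrix}.$$
All absolute row and column sums are at most $1$, so $\|W_i\|\le1$. Also $f(e_1)=(1-2\rho)^l\ge1/2$.

After the perturbation, the off-diagonal entries of the square matrices remain negative, and the entries that were $2\rho$ lie in $[\rho,3\rho]$. On input $e_2$, only the second neuron of each hidden layer is active. Hence $0<\hat f(e_2)\le(3\rho)^l$. This value must be an integer multiple of $\gamma$. ∎

**Remark 4.** Sreenivasan et al. round weights to accuracy $\rho=\varepsilon/(d^2l)$ and use the gain $\rho^l$. By Proposition 1, no rounding to that accuracy improves their worst-case gain by more than a factor of $3^l$. The tickets of Theorem 1 avoid this bound because they are not restricted to perturbations of the target's weights.
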